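# Sample size thresholds for the oracle property of SCAD-penalized least squares estimators with random covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many observations the global minimizer of the SCAD-penalized sum of squares needs for the oracle property when the covariates are random and only their marginal tails are restricted. Suppose that $k$ of the $p$ coefficients are nonzero and that the smallest eigenvalue of the covariance matrix is bounded away from zero. If the covariates have bounded $q$th moments, $2<q<\infty$, the worst-case threshold is $k^{q/(q-2)}\min\{(p/k)^{1/(q-1)},p^{1/q}\}$. For fourth moments and $p\le k^4$, this is $k^{5/3}p^{1/3}$. If the covariates are bounded, the threshold is $k\log k\log(ep/k)$. Below these thresholds there are uncorrelated designs on which no choice of the penalty parameters yields the oracle estimator. In a wide range of sample sizes, marginal screening finds that estimator on the same designs.

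## 1. Introduction

Suppose that we observe $n$ independent copies of $(\mathbf X,Y)$, where

$$Y=\mathbf X'\boldsymbol\beta+\varepsilon,$$

$\mathbf X$ is a random $p\times1$ vector, and $\boldsymbol\beta$ has $k$ nonzero components. Both $k$ and $p$ may grow with $n$. Fan and Li [6] and Fan and Peng [8] showed that a criterion with the SCAD penalty has a local optimizer that behaves as if the zero coefficients were known. Huang and Xie [10] pointed out that such a statement does not identify an estimator. They proved the oracle property for the global minimizer of the penalized sum of squares, which they called the LS-SCAD estimator.

Their tail assumptions on a random design concern one covariate at a time. They assume bounded fourth moments for consistency and bounded covariates for variable selection. In both cases they require $p=o(n^{1/2})$, and they describe this restriction as indispensable for their random design conditions. We ask what the true restriction is under these marginal assumptions, and whether insisting on the global minimizer costs any observations.

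Later work derives the oracle property of global or stationary solutions from eigenvalue or curvature conditions on the realized design. See Kim, Choi and Oh [11], Zhang and Zhang [20] and Loh and Wainwright [15]. Oliveira [18] and Lecué and Mendelson [13] verified such conditions for heavy-tailed designs. However, they impose a moment equivalence or a small-ball condition on all sparse linear combinations of the covariates, which marginal moments do not imply. Kuchibhotla and Chakrabortty [12] treated marginal tails of exponential type. We know of no sharp result under marginal moments alone.

More is known for bounded covariates. Rudelson and Zhou [19] obtained restricted eigenvalue bounds with $n$ nearly linear in $k$. Haviv and Regev [9] and Brugiapaglia et al. [2] reached the order $k\log^2k\log p$. Burstein, Iosevich and Krause [3] recently proved restricted isometry at the order $k\log k\log(ep/k)$ for subsampled unitary matrices with entries of equal modulus. This matches the lower bound of Błasiok et al. [1]. That lower bound concerns sparse vectors chosen after the design has been seen. In regression $\boldsymbol\beta$ is fixed beforehand, and Candès and Plan [4] showed that order $k\log p$ observations then suffice for $L_1$ minimization.

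In this paper we find the threshold for the LS-SCAD estimator for every moment exponent $q\in(2,\infty]$. For finite $q$, both the upper and the lower bound appear to be new. For bounded covariates the sufficient order is that of [3], and we do not claim it as new. Our contribution there is that the global minimizer needs this many observations even for one fixed $\boldsymbol\beta$ with arbitrarily large nonzero coefficients. It follows that global minimization has a statistical cost. Compared with marginal screening on uncorrelated designs, the cost is logarithmic for bounded covariates and polynomial under moment conditions.

Section 2 fixes the notation, and Section 3 states the upper and lower bounds. Section 4 shows how the oracle estimator can be computed below the threshold. Section 5 describes the least favorable designs, and Section 6 contains some remarks. All proofs are in the Appendix.

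## 2. Penalized regression and the oracle estimator

Let $\mathbf Y=\mathbb X\boldsymbol\beta+\boldsymbol\varepsilon$, where $\mathbb X$ has rows $\mathbf X_i'$ and columns $\mathbb X_{\cdot j}$. The first $k\ge1$ coefficients are the nonzero ones, and $\mathbb X_1$ consists of the first $k$ columns. The model may change with $n$, and we usually suppress this in the notation. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\alpha$ for the $\ell_\alpha$ norm.

For $a>2$ and $\lambda>0$, the SCAD penalty is the even function with $p_\lambda(0)=0$ and

$$p_\lambda'(\theta)=\min\{\lambda,\ (a\lambda-\theta)_+/(a-1)\},\qquad\theta>0.$$

It equals $\lambda|\theta|$ for $|\theta|\le\lambda$, is nondecreasing in $|\theta|$, and equals $(a+1)\lambda^2/2$ for $|\theta|\ge a\lambda$. The LS-SCAD estimator is the global minimizer of

$$Q_n(\mathbf b;\lambda,a)=\|\mathbf Y-\mathbb X\mathbf b\|^2+n\sum_{j=1}^pp_\lambda(b_j).$$

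When $\mathbb X_1$ has rank $k$, the oracle estimator $\widehat{\boldsymbol\beta}^o$ is the least squares estimator based on $\mathbb X_1$, padded with zeros. We say that the *oracle property* holds if, with probability tending to 1, $\widehat{\boldsymbol\beta}^o$ exists and is the unique global minimizer of $Q_n(\cdot;\lambda_n,a)$. Every limit theorem for $\widehat{\boldsymbol\beta}^o$ then carries over to the LS-SCAD estimator.

For the lower bounds we use the random set

$$\Lambda_n=\{\lambda>0:\ \widehat{\boldsymbol\beta}^o\text{ exists and minimizes }Q_n(\cdot;\lambda,a)\text{ for some }a>2\},$$

with $\sup\emptyset=0$. If $\Lambda_n$ is empty, then no tuning rule makes the LS-SCAD estimator equal to $\widehat{\boldsymbol\beta}^o$.

## 3. Sample size thresholds for the LS-SCAD estimator

Fix $q\in(2,\infty]$. Let $\Sigma=E[\mathbf X\mathbf X']$, let $\rho$ be its smallest eigenvalue, and let $L_n=\max\{1,\max_j\|\mathbb X_{\cdot j}\|/\sqrt n\}$. For $1\le s\le p$, define

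$$N_q(s,p,\rho)=\begin{cases}(s/\rho)^{q/(q-2)}\min\{(p/s)^{1/(q-1)},\,p^{1/q}\},&q<\infty,\\[2pt](s/\rho)\log(es/\rho)\log(ep/s),&q=\infty,\end{cases}$$

and put $N_q(s,p)=N_q(s,p,1)$. Elsewhere, when $q=\infty$, we read $1/q$ as 0 and $q/(q-2)$ as 1. The conditions are as follows, with $M$ and $a$ fixed.

**(C0)** The pairs $(\mathbf X_i,\varepsilon_i)$ are i.i.d., and

- (a) $E[X_j]=0$, $E[X_j^2]=1$ and $\rho>0$;
- (b) $E|X_j|^q\le M^q$ for all $j$, or $|X_j|\le M$ for all $j$ if $q=\infty$;
- (c) $E[\varepsilon|\mathbf X]=0$ and $E[\varepsilon^2|\mathbf X]\le\sigma^2$.

**(C1)** One of the following holds.

- (a) $E[e^{u\varepsilon}|\mathbf X]\le e^{\sigma^2u^2/2}$ for all $u$, and $\sigma L_n\sqrt{\log(2p)/(n\rho)}=o_P(\lambda_n)$. In this case let $s_n=k$.
- (b) $\sigma p^{1/q}\sqrt{(k+\log 2p)/(n\rho)}=o(\lambda_n)$. In this case let $s_n=\min\{p,\ k+\sigma^2/\lambda_n^2\}$.

**(C2)** $\lambda_n/(\sqrt\rho\,\min_{j\le k}|\beta_j|)\to0$.

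**(C3)** $n/N_q(s_n,p,\rho)\to\infty$.

**Theorem 1** (Restricted eigenvalues under marginal assumptions). *Suppose that (C0.a) and (C0.b) hold, $1\le s\le p$, and $n/N_q(s,p,\rho)\to\infty$. Then, with probability tending to 1,*

$$n^{-1}\|\mathbb X\mathbf v\|^2\ge\tfrac16\,\mathbf v'\Sigma\mathbf v\quad\text{for all }\mathbf v\text{ with }\|\mathbf v\|_1\le\sqrt s\,\|\mathbf v\|.$$

**Theorem 2** (Oracle property). *Under (C0)–(C3), the LS-SCAD estimator has the oracle property.*

No bound on the largest eigenvalue is required, and $p$ may exceed $n$. When $\rho$ is bounded below and $L_n=O_P(1)$, (C1.a) and (C2) are the usual requirement $\sigma\sqrt{\log p/n}\ll\lambda_n\ll\min_{j\le k}|\beta_j|$. For bounded covariates, conditions (B0)–(B3) of [10] imply (C0), (C1.b), (C2) and (C3), so Theorem 2 contains Theorem 4 of that paper.

The next two theorems show that the order in (C3) cannot be lowered. They share the following setting.

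**(D)** $k\to\infty$, $\min(n,p)\ge2k$ and $n/N_q(k,p)\to0$. The errors are $N(0,1)$ and independent of the covariates, and $\beta_1=\dots=\beta_k=B_n>0$.

**Theorem 3** (Failure under a moment condition). *Let $q<\infty$ and assume (D). There are covariates satisfying (C0), with $\Sigma=I_p$ and $M$ depending only on $q$, such that for every sequence $B_n$:*

1. *$\sup\Lambda_n=O_P\big(n^{-1/2}+\{n/N_q(k,p)\}^{1/4}B_n\big)$;*
2. *$P(\Lambda_n=\emptyset)\to1$ if $B_n=o\big(\{N_q(k,p)/n\}^{1/4}\sqrt{\log p/n}\big)$;*
3. *$L_n=O_P(1)$ if $p\le k^q$.*

**Theorem 4** (Failure with bounded covariates). *Let $q=\infty$ and assume (D). There are covariates satisfying (C0), with $\Sigma=I_p$ and $M=3$, such that $P(\Lambda_n=\emptyset)\to1$ for every sequence $B_n$.*

To compare these results with Theorem 2, take any $\lambda_n$ satisfying (C1.a) and let $B_n=\{N_q(k,p)/n\}^{1/8}\lambda_n$. Then (C0)–(C2) hold, but $P(\lambda_n\in\Lambda_n)\to0$. Thus $N_q(k,p)$ is the threshold for all $p\ge2k$. If $q=\infty$ or $p\le k^q$, one can moreover satisfy (C0)–(C2) while all penalty parameters fail at once.

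We can now assess the restriction $p=o(n^{1/2})$. Condition (B1.a) of [10] says exactly that $n/N_4(p,p,\rho)\to\infty$. Under fourth moments it cannot be improved when $k$ is proportional to $p$. For sparser models, with sub-Gaussian errors and $\rho$ bounded below, it should be replaced by

$$n\gg\min\{k^{5/3}p^{1/3},\ k^2p^{1/4}\}.$$

For bounded covariates with $\rho$ bounded below, $p\log p=o(n)$ always implies (C3).

## 4. Computation of the oracle estimator below the threshold

Huang and Xie [10] close by mentioning univariate methods for nearly orthogonal designs. We use marginal screening (Fan and Lv [7]), with means replaced by medians of means (Nemirovsky and Yudin [17]).

Split the sample into $g=\lceil\log2p\rceil$ groups of size $\lfloor n/g\rfloor$, ignoring any remainder. Let $\widehat m_j$ be a median of the $g$ group averages of $X_{ij}Y_i$. Retain the covariates with $|\widehat m_j|>\max_l|\widehat m_l|/4$, and let $\widetilde{\boldsymbol\beta}$ be the least squares estimator based on them.

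**Theorem 5** (Marginal screening). *Suppose that (C0) holds with $\Sigma=I_p$ and that $B_n\le|\beta_j|\le2B_n$ for $j\le k$. If*

$$\frac n{k^{q/(q-2)}\log2p}\to\infty\quad\text{and}\quad\sigma\sqrt{\frac{\log2p}n}=o(B_n),$$

*then $P(\widetilde{\boldsymbol\beta}=\widehat{\boldsymbol\beta}^o)\to1$. If (C1) and (C2) also hold, then $\widetilde{\boldsymbol\beta}$ is a strict local minimizer of $Q_n(\cdot;\lambda_n,a)$ with probability tending to 1.*

For example, take $q=4$, $p=k^2$, $n\asymp k^{2.2}$ and $B_n=k^{1/40}\sqrt{\log p/n}$. Here $p=o(n)$, and both Theorem 3 and Theorem 5 apply. The oracle estimator is then a local minimizer that can be computed from the data, yet it is not a global minimizer for any $(\lambda,a)$. For bounded covariates the same happens when

$$k\log p\ll n\ll k\log k\log(ep/k),$$

a range that is nonempty whenever $k\to\infty$ and $p/k\to\infty$.

## 5. Least favorable designs

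In this section we construct the covariates of Theorems 3 and 4, for large $n$. The variables $\eta,\tilde\eta,\zeta_1,\zeta_2,\dots$ are uniform random signs, and $\bar\zeta=k^{-1}\sum_{j\le k}\zeta_j$. All the random ingredients are independent.

### 5.1. Covariates with bounded moments

Let $t=k^{1/(q-2)}$, so that $t^q=kt^2$. Put

$$\nu=n/t^q,\qquad\nu_*=N_q(k,p)/t^q,\qquad G=\max\{1,\sqrt{\nu\nu_*}\},$$

$$m=\lceil G^q/8\rceil,\qquad w=\lceil k/(8G)\rceil,\qquad\gamma=wG^2/(km).$$

For large $n$ we have $G\le\nu_*$, so $G^q\le p$ and $kG^{q-1}\le p$. Hence $mw\le13p/64+1\le p/4$. Also, $\gamma\le8^{2/q}(1/8+1/k)\le1$.

Let $I$ be Bernoulli with mean $t^{-q}$, and let $J$ be uniform on $\{1,\dots,m\}$. The important covariates are

$$X_j=tI\eta+\zeta_j-\bar\zeta,\qquad j\le k.$$

Next come $m$ blocks of $w$ covariates each. For $j$ in block $l$, let

$$X_j=tGI\tilde\eta\,1\{J=l\}+\big[\zeta_j-(1-\sqrt{1-\gamma})\bar\zeta_l\big],\tag{1}$$

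where $\bar\zeta_l$ is the average of the $\zeta_j$ in that block. The remaining covariates, at least $p/4$ of them, are independent $N(0,1)$.

Within a block, the two terms in (1) have covariance matrices $(\gamma/w)\mathbf 1\mathbf 1'$ and $I_w-(\gamma/w)\mathbf 1\mathbf 1'$. The important covariates have covariance $k^{-1}\mathbf 1\mathbf 1'+(I_k-k^{-1}\mathbf 1\mathbf 1')$. All other covariances vanish, so $\Sigma=I_p$. The terms containing $I$ have $q$th absolute moments at most 8, so (C0.b) holds.

The signal $\mathbf X'\boldsymbol\beta=B_nktI\eta$ is carried by about $\nu$ observations. In each of them one block of trivial covariates is unusually large and can imitate the signal. Lecué and Mendelson [13] used spiky columns in a related way against basis pursuit. Here the spikes occur on the same rare event as the signal, and they come in blocks. The choice of block size produces the exponent $1/(q-1)$.

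### 5.2. Bounded covariates

Let $d=\lfloor\log_2k\rfloor-1$, and let $r\ge0$ be the largest integer with $2^{d+r}\le p/4$. Let $U$ and $V$ be uniform on $\mathbb F_2^d$ and $\mathbb F_2^r$. The important covariates are

$$X_j=\eta/\sqrt k+\zeta_j-\bar\zeta,\qquad j\le k.$$

Next come the $2^{d+r}-1$ covariates

$$\eta(-1)^{u\cdot U+v\cdot V},\qquad(u,v)\in\mathbb F_2^d\times\mathbb F_2^r,\quad(u,v)\ne0.\tag{2}$$

The remaining covariates, at least $p/4$ of them, are independent signs. Then $\Sigma=I_p$ and $|X_j|\le3$.

As in Błasiok et al. [1], a small sample creates sparse linear relations among Walsh functions. The additional device is to leave one function, $\eta$, out of the design and to spread it over the $k$ important covariates, so that $\mathbf X'\boldsymbol\beta=B_n\sqrt k\,\eta$. We show that, on the sample, this fixed signal is an exact combination of fewer than $k/2$ trivial covariates. In particular, even noiseless best subset selection fails to recover $\boldsymbol\beta$.

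## 6. Concluding remarks

We have located the sample size at which the LS-SCAD estimator acquires the oracle property under marginal assumptions on the covariates. Below it, the global minimizer can miss the oracle estimator although a simple procedure finds it. The thresholds are worst-case statements, and particular designs, such as Gaussian ones, need fewer observations.

Some points are not settled here. We do not treat the case where $n$ has the same order as $N_q(k,p)$. The lower bounds have $\rho=1$ and normal errors, so they do not show that the dependence on $\rho$, or the term $\sigma^2/\lambda_n^2$ in (C1.b), is optimal. Finally, Theorem 3 excludes all penalty parameters only for a range of signal strengths, whereas Theorem 4 has no such limitation.

## Appendix

We begin with an inequality for random signs $\eta_1,\dots,\eta_n$. Encoding a linear function by the corrections of an online algorithm goes back to Zhang [21]. Grouping the observations by magnitude follows Haviv and Regev [9], and a descent method was used for restricted isometry in [3]. The version below allows rows of unequal size, which is needed for finite $q$.

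**Lemma 1** (Offset inequality). *Let $2\le\alpha<\infty$ and $1/\alpha+1/\alpha'=1$. Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, $r_i=\|\mathbf x_i\|_\alpha$, $r=\max_ir_i$ and $\ell\ge r^2$. Put $S=\sum_{i:r_i>0}\exp(-\ell/r_i^2)$. Then, for an absolute constant $C$,*

$$E\sup_{\|\mathbf v\|_{\alpha'}\le1}\sum_{i=1}^n(\eta_i-\tfrac12)(\mathbf x_i'\mathbf v)^2\le C(\alpha\ell+r^2S).$$

*Proof.* We may assume that all $r_i>0$. The function $\Psi(\boldsymbol\theta)=\|\boldsymbol\theta\|_\alpha^2/2$ satisfies

$$\Psi(\boldsymbol\theta+\mathbf x)\le\Psi(\boldsymbol\theta)+\mathbf x'\nabla\Psi(\boldsymbol\theta)+\alpha\|\mathbf x\|_\alpha^2/2;$$

see [5], where this is proved with $\alpha-1$ in place of $\alpha$. Fix $\mathbf v$, and let $f_i=\mathbf x_i'\mathbf v$ and $D(\boldsymbol\theta)=\Psi(\boldsymbol\theta)-\boldsymbol\theta'\mathbf v$. Then $D(\mathbf 0)=0$ and $D\ge-1/2$.

Let $\gamma_j=2^{-j}r$ and $y_{i0}=0$, and start from $\boldsymbol\theta=\mathbf 0$. For $j=1,2,\dots$, pass through $i=1,\dots,n$. At step $(i,j)$, compute $u=\mathbf x_i'\nabla\Psi(\boldsymbol\theta)$ and round $(f_i-u)/\gamma_j$ toward zero to an integer $m_{ij}$. Then set

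$$y_{ij}=u+\gamma_jm_{ij},\qquad\boldsymbol\theta\leftarrow\boldsymbol\theta+\frac{\gamma_jm_{ij}}{\alpha r_i^2}\mathbf x_i.$$

We have $|y_{ij}-f_i|\le\gamma_j$ for all $j\ge0$. Since $\gamma_jm_{ij}(f_i-u)\ge\gamma_j^2m_{ij}^2$, the step decreases $D$ by at least $\gamma_j^2m_{ij}^2/(2\alpha r_i^2)$. Therefore

$$\sum_{j\ge1}\sum_i\gamma_j^2m_{ij}^2/r_i^2\le\alpha.\tag{3}$$

The code $c_j=(m_{il}:i\le n,\ l\le j)$ determines all $y_{il}$ with $l\le j$, without reference to $\mathbf v$. Let $\pi_j$ be the product probability on $\mathbb Z^{nj}$ whose $(i,l)$ factor is proportional to $\exp(-\ell m^2/r_i^2)$. The normalizing constant of that factor is at most $1+3e^{-\ell/r_i^2}$. So

$$H_j:=-\log\pi_j(c_j)\le\ell\sum_{l\le j}\sum_im_{il}^2/r_i^2+3jS,$$

and (3) gives

$$\sum_{j\ge1}\gamma_j^2H_j\le\tfrac43(\alpha\ell+r^2S).\tag{4}$$

Let $\mathcal I_j$ be the set of $i$ for which $j$ is the first index with $|y_{ij}|\ge20\gamma_j$. It is determined by $c_j$, and these sets partition $\{i:f_i\ne0\}$. For $i\in\mathcal I_j$ we have $|y_{ij}|\le|y_{i,j-1}|+3\gamma_j\le43\gamma_j$ and $|f_i^2-y_{ij}^2|\le y_{ij}^2/6$. Thus

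$$\sum_i(\eta_i-\tfrac12)f_i^2\le\sum_{j\ge1}T_j(c_j),\qquad T_j(c_j)=\sum_{i\in\mathcal I_j}(\eta_i-\tfrac14)y_{ij}^2.$$

Let $t_j=1/(2\cdot43^2\gamma_j^2)$. Since $\cosh x\le e^{x^2/2}$, we have $E\exp\{t_jT_j(c)\}\le1$ for every code $c$ that arises from some $\mathbf v$. Summing over such codes, the variable

$$W=\sum_{j\ge1}2^{-j}\sum_c\pi_j(c)\exp\{t_jT_j(c)\}$$

satisfies $EW\le1$. For all $\mathbf v$ and $j$ simultaneously,

$$T_j(c_j)\le t_j^{-1}\{\log(1+W)+j\log2+H_j\}.$$

Sum over $j$, and use (4), $E\log(1+W)\le1$ and $r^2\le\ell$. □

*Proof of Theorem 1.* Let $\kappa=s/\rho\ge1$. It suffices to consider the set $\mathcal V$ of vectors with $\|\mathbf v\|_1\le\sqrt s\|\mathbf v\|$ and $\mathbf v'\Sigma\mathbf v=1$. On $\mathcal V$,

$$\|\mathbf v\|^2\le\kappa/s,\qquad\|\mathbf v\|_1^2\le\kappa,\qquad\|\mathbf v\|_{\alpha'}^2\le\kappa s^{-2/\alpha},$$

the last by Hölder's inequality.

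Let $\mathbf Z_i$ be bounded i.i.d. vectors. We symmetrize as in Liang, Rakhlin and Sridharan [14]. Write $g_i=(\mathbf Z_i'\mathbf v)^2$, and let $\tilde g_i$ be the same quantity for an independent sample. In the identity $\tilde g_i-3g_i=2(\tilde g_i-g_i)-(\tilde g_i+g_i)$, the difference may be multiplied by $\eta_i$ without changing the joint law. By Jensen's inequality and Lemma 1,

$$\Delta:=E\sup_{\mathbf v\in\mathcal V}\Big[nE(\mathbf Z_1'\mathbf v)^2-3\sum_i(\mathbf Z_i'\mathbf v)^2\Big]_+\le4C\kappa s^{-2/\alpha}E[\alpha\ell+r^2S].\tag{5}$$

Here $r$, $S$ and $\ell$ refer to the vectors $\mathbf Z_i$, and $\ell$ may depend on them.

*Bounded covariates.* Take $\mathbf Z_i=\mathbf X_i$, $\alpha=2\log(ep/s)$ and $\ell=M^2p^{2/\alpha}\log(A\kappa)$, where $A\ge e$. Then $r^2\le M^2p^{2/\alpha}$, $S\le n/(A\kappa)$ and $(p/s)^{2/\alpha}\le e$. Hence

$$\Delta\le C'M^2\{\kappa\log(A\kappa)\log(ep/s)+n/A\}.$$

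As $A$ is arbitrary, $\Delta=o(n)$, and Markov's inequality gives the result.

*Finite $q$.* From now on constants may depend on $q$ and $M$. Let $t=\kappa^{1/(q-2)}$ and $\nu=n/t^q$, so that $n=\nu\kappa t^2$. By passing to subsequences, we may assume that

$$\text{(I)}\quad p/s=o(\nu^{q-1})\qquad\text{or}\qquad\text{(II)}\quad p=o(\nu^q).$$

In either case $\nu\to\infty$, and eventually $p/s\le\nu^q$. Choose $A$ with $M^qA^{2-q}=1/100$, and let $Z_{ij}=X_{ij}1\{|X_{ij}|\le At\}$. Then

$$E(X_{ij}-Z_{ij})^2\le\frac1{100\kappa},\qquad E|X_{ij}-Z_{ij}|\le\frac1{100\kappa At}.\tag{6}$$

For $\mathbf v\in\mathcal V$, Minkowski's inequality gives $E(\mathbf Z_i'\mathbf v)^2\ge0.81$. Also, $|\mathbf Z_i'\mathbf v|\le\tau:=At\sqrt\kappa$.

In (5), take $\alpha=4(q+1)$ and $\ell=\alpha R^{2/\alpha}$, where $R=\sum_i\|\mathbf Z_i\|_\alpha^\alpha$. Since $e^{-\alpha x}\le x^{-\alpha/2}$, we have $S\le\sum_ir_i^\alpha/R=1$. Furthermore, $ER\le npM^q(At)^{\alpha-q}\le Ct^\alpha\nu p$. By Jensen's inequality,

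$$\Delta\le C\kappa t^2(\nu p/s)^{2/\alpha}\le C\kappa t^2\nu^{1/2}=o(n).$$

Therefore

$$\inf_{\mathcal V}n^{-1}\sum_i(\mathbf Z_i'\mathbf v)^2\ge0.27-o_P(1).\tag{7}$$

It remains to restore the large entries. Let $h=\infty$ in case (I) and $h=(\nu p^{1/q})^{1/2}$ in case (II). Put

$$\xi_{ij}=|X_{ij}|1\{At<|X_{ij}|\le ht\},\qquad F_j=\sum_i(\xi_{ij}-E\xi_{ij}).$$

Drop the rows with $\|\mathbf X_i\|_\infty>ht$, and apply $(x+y)^2\ge x^2-2|x||y|$ to the others. This gives

$$\|\mathbb X\mathbf v\|^2\ge\sum_i(\mathbf Z_i'\mathbf v)^2-\tau^2\#\{i:\|\mathbf X_i\|_\infty>ht\}-2\tau\sum_j|v_j|\sum_i\xi_{ij}.\tag{8}$$

The second term is zero in case (I). In case (II), its expectation is at most $\tau^2npM^q(ht)^{-q}=A^2M^qnp/h^q=o(n)$.

Let $\delta=1/(100A)$. By (6) and the Cauchy–Schwarz inequality, the last term in (8), divided by $n$, is at most

$$0.02+\frac{2\tau}n\Big[\sqrt\kappa\,\delta\nu t+\sqrt{\kappa/s}\,\Big\{\sum_j(F_j-\delta\nu t)_+^2\Big\}^{1/2}\Big]=0.04+2A\Big\{\frac{\sum_j(F_j-\delta\nu t)_+^2}{s\nu^2t^2}\Big\}^{1/2}.$$

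In view of (7), it suffices to prove that

$$\sum_j(F_j-\delta\nu t)_+^2=o_P(s\nu^2t^2).\tag{9}$$

Note that $\operatorname{Var}(F_j)\le\nu t^2$ by (6).

In case (I) we use the Fuk–Nagaev inequality [16]. For a sum $F$ of independent centered variables $\chi_i$, it states that

$$P(F>x)\le C_qx^{-q}\sum_iE|\chi_i|^q+\exp\{-c_qx^2/\operatorname{Var}(F)\}.$$

Thus $P(F_j>zt)\le C\nu z^{-q}+e^{-cz^2/\nu}$, and

$$E(F_j-\delta\nu t)_+^2\le t^2\int_{\delta\nu}^\infty2z\big(C\nu z^{-q}+e^{-cz^2/\nu}\big)\,dz\le C't^2\nu^{3-q}.$$

Summing over $j$ proves (9), because $p\nu^{1-q}=o(s)$.

In case (II) we use Bennett's inequality. If the centered summands are at most $H$ and their total variance is at most $V$, it gives $P(F>x)\le\{eV/(xH)\}^{x/H}$. Since $h\to\infty$ and $\nu/h\to\infty$, for large $n$,

$$P\big(\max_jF_j>\delta\nu t\big)\le p\{e/(\delta h)\}^{\delta\nu/h}\le ph^{-q}\to0.$$

This proves (9) again. □

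*Proof of Theorem 2.* The passage from restricted eigenvalues to a global minimizer is in the spirit of Zhang and Zhang [20]. Write $\lambda=\lambda_n$ and $s=s_n$. By (C3), Theorem 1 applies with $\min(p,As)$ in place of $s$, for every fixed $A\ge1$. In particular, the smallest eigenvalue of $\mathbb X_1'\mathbb X_1$ is at least $n\rho/6$ with probability tending to 1.

Let $P_1$ be the projection onto the column space of $\mathbb X_1$. Put

$$\mathbf e=(I_n-P_1)\boldsymbol\varepsilon,\qquad z=\|\mathbb X'\mathbf e\|_\infty/n,\qquad\mu=\min_{j\le k}|\widehat\beta_j^o|.$$

We first show that

$$z=o_P(\sqrt\rho\,\lambda),\qquad\lambda/\mu=o_P(\sqrt\rho).\tag{10}$$

Under (C1.a), given $\mathbb X$, the variables $\mathbb X_{\cdot j}'\mathbf e$ and $\widehat\beta^o_j-\beta_j$ are sub-Gaussian with variance parameters at most $n\sigma^2L_n^2$ and $6\sigma^2/(n\rho)$. A union bound gives the first claim and $\|\widehat{\boldsymbol\beta}^o-\boldsymbol\beta\|_\infty=o_P(\lambda)$.

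Under (C1.b), use $E\|\mathbf X\|_\infty^2\le M^2p^{2/q}$. This gives $L_n=O_P(p^{1/q})$. By symmetrization and Hoeffding's inequality, it also gives

$$E\|\mathbb X'\boldsymbol\varepsilon\|_\infty\le2\sqrt{2\log2p}\,\Big(\sum_iE[\|\mathbf X_i\|_\infty^2\varepsilon_i^2]\Big)^{1/2}\le C\sigma p^{1/q}\sqrt{n\log2p}.$$

Moreover, $E\|P_1\boldsymbol\varepsilon\|^2\le k\sigma^2$, $\|\mathbb X'P_1\boldsymbol\varepsilon\|_\infty\le\sqrt nL_n\|P_1\boldsymbol\varepsilon\|$ and $\|\widehat{\boldsymbol\beta}^o-\boldsymbol\beta\|^2\le6\|P_1\boldsymbol\varepsilon\|^2/(n\rho)$. The same two conclusions follow. In both cases (C2) completes the proof of (10).

Now let $\mathbf b$ be any vector with $Q_n(\mathbf b)\le Q_n(\widehat{\boldsymbol\beta}^o)$, and let $\Pi=\sum_jp_\lambda(b_j)$. We claim that, uniformly in such $\mathbf b$,

$$\Pi=O_P(s\lambda^2).\tag{11}$$

With $\mathbf g=\mathbf b-\boldsymbol\beta$, we have

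$$n\Pi\le nk(a+1)\lambda^2/2+2\boldsymbol\varepsilon'\mathbb X\mathbf g-\|\mathbb X\mathbf g\|^2.\tag{12}$$

The last two terms total at most $\|\boldsymbol\varepsilon\|^2=O_P(n\sigma^2)$. Since also $\Pi\le p(a+1)\lambda^2/2$, this proves (11) under (C1.b).

Under (C1.a), let $P_T$ be the projection onto the span of the columns in $T$. Sub-Gaussianity gives $E\exp\{\|P_T\boldsymbol\varepsilon\|^2/(4\sigma^2)\}\le2^{|T|/2}$. By a union bound,

$$\Gamma:=\max_{T\ne\emptyset}\|P_T\boldsymbol\varepsilon\|^2/|T|=O_P(\sigma^2\log2p).$$

At most $\Pi/\lambda^2$ components of $\mathbf b$ exceed $\lambda$ in absolute value. The others form a vector $\mathbf u$ with $\|\mathbf u\|_1\le\Pi/\lambda$. We apply Maurey's sampling argument to $\mathbf u$. Let $\tilde{\mathbf u}$ be the average of $m=\lceil2L_n^2\Pi/\lambda^2\rceil$ independent vectors, each equal to $\|\mathbf u\|_1\operatorname{sgn}(u_j)$ times the $j$th unit vector with probability $|u_j|/\|\mathbf u\|_1$. (Take $\tilde{\mathbf u}=\mathbf 0$ if $\mathbf u=\mathbf 0$.) Writing $\tilde E$ for expectation over this sampling, we have

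$$\tilde E\tilde{\mathbf u}=\mathbf u,\qquad\tilde E\|\mathbb X(\tilde{\mathbf u}-\mathbf u)\|^2\le n\Pi/2.$$

The vector $\tilde{\mathbf g}=\mathbf g-\mathbf u+\tilde{\mathbf u}$ has at most $k+1+3L_n^2\Pi/\lambda^2$ nonzero components. Hence

$$2\boldsymbol\varepsilon'\mathbb X\mathbf g-\|\mathbb X\mathbf g\|^2\le\tilde E\big[2\boldsymbol\varepsilon'\mathbb X\tilde{\mathbf g}-\|\mathbb X\tilde{\mathbf g}\|^2\big]+\frac{n\Pi}2\le\Gamma\Big(k+1+\frac{3L_n^2\Pi}{\lambda^2}\Big)+\frac{n\Pi}2.$$

Since $\Gamma L_n^2=o_P(n\lambda^2)$, (12) again implies (11).

Finally, let $\mathbf h=\mathbf b-\widehat{\boldsymbol\beta}^o$. By (10) we may assume that $\mu\ge2a\lambda$ and $z\le\lambda/4$. For $j\le k$, the penalty can decrease only if $|b_j|<a\lambda$, and then $|h_j|\ge\mu/2$. So

$$p_\lambda(\widehat\beta_j^o)-p_\lambda(b_j)\le2(a+1)\lambda^2h_j^2/\mu^2.$$

For $j>k$, treating $|h_j|\le\lambda$ and $|h_j|>\lambda$ separately, we get

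$$2z|h_j|\le p_\lambda(h_j)/2+2z^2h_j^2/\lambda^2.$$

Let $\Pi_2=\sum_{j>k}p_\lambda(h_j)$. Expanding $Q_n(\mathbf b)\le Q_n(\widehat{\boldsymbol\beta}^o)$ and using $\mathbb X_1'\mathbf e=\mathbf 0$, we obtain

$$n^{-1}\|\mathbb X\mathbf h\|^2+\Pi_2/2\le\omega\|\mathbf h\|^2,\qquad\omega=\frac{2(a+1)\lambda^2}{\mu^2}+\frac{2z^2}{\lambda^2}=o_P(\rho).\tag{13}$$

It follows that $\Pi_2\le\min(\Pi,2\omega\|\mathbf h\|^2)\le\sqrt{2\omega\Pi}\,\|\mathbf h\|$. By (11),

$$\|\mathbf h\|_1\le\sqrt{k+\Pi/\lambda^2}\,\|\mathbf h\|+\Pi_2/\lambda\le O_P(\sqrt s)\|\mathbf h\|.$$

Also $\|\mathbf h\|_1\le\sqrt p\|\mathbf h\|$. Theorem 1 and (13) now give $\rho\|\mathbf h\|^2/6\le\omega\|\mathbf h\|^2$. So, with probability tending to 1, every such $\mathbf b$ equals $\widehat{\boldsymbol\beta}^o$. □

The lower bounds rest on two necessary conditions for $\lambda\in\Lambda_n$. We keep the notation $P_1$ and $\mathbf e$.

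**Lemma 2** (Comparison with a competitor). *Assume (D), and let $\mathbf b$ depend only on $\mathbb X$. Almost surely, whenever $\widehat{\boldsymbol\beta}^o$ exists and minimizes $Q_n(\cdot;\lambda,a)$,*

$$\lambda\ge2\|\mathbb X'\mathbf e\|_\infty/n\tag{14}$$

*and*

$$k(a+1)\lambda^2/2\le W_n/n+2\|\mathbb X(\mathbf b-\boldsymbol\beta)\|^2/n+\sum_jp_\lambda(b_j),\tag{15}$$

*where $W_n=O_P(k)$ does not depend on $(\lambda,a)$.*

*Proof.* Inequality (14) is the first-order condition at the zero components. The first $k$ components of $\widehat{\boldsymbol\beta}^o$ are almost surely nonzero, and the sum of squares has zero derivative in each of them. So $p_\lambda'$ vanishes there, and

$$Q_n(\widehat{\boldsymbol\beta}^o)=\|\boldsymbol\varepsilon\|^2-\|P_1\boldsymbol\varepsilon\|^2+nk(a+1)\lambda^2/2.$$

Let $\mathbf d=\mathbb X(\mathbf b-\boldsymbol\beta)$, and let $P_d$ be the projection onto its span. Then $\|\boldsymbol\varepsilon-\mathbf d\|^2\le\|\boldsymbol\varepsilon\|^2+\|P_d\boldsymbol\varepsilon\|^2+2\|\mathbf d\|^2$. Thus (15) holds with $W_n=\|P_1\boldsymbol\varepsilon\|^2+\|P_d\boldsymbol\varepsilon\|^2$, whose mean is at most $k+1$. □

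*Proof of Theorem 3.* Use the design of Section 5.1. Let $\theta=\{n/N_q(k,p)\}^{1/2}=(\nu/\nu_*)^{1/2}$, so that $\nu/G\le\theta\to0$. Let $K=\sum_iI_i$, which has mean $\nu$.

The expected number of pairs of observations with $I=1$ and the same value of $J$ is at most $\nu^2/m\le8\theta^2$. We may therefore work on the event that there is no such pair. For each $i$ with $I_i=1$, give every covariate in block $J_i$ the coefficient $\eta_i\tilde\eta_iB_nk/(Gw)$. Set all other coefficients to zero. The resulting vector $\mathbf b$ satisfies

$$\|\mathbf b\|_1=\frac{KB_nk}G=O_P(\theta B_nk),\qquad\|\mathbf b\|^2=\frac{KB_n^2k^2}{G^2w}\le\frac{8KB_n^2k}G=O_P(\theta B_n^2k).$$

The first terms in (1) contribute exactly $B_nktI_i\eta_i=\mathbf X_i'\boldsymbol\beta$ to $\mathbf X_i'\mathbf b$. The bracketed terms in (1) are independent of $\mathbf b$, have mean zero, and have covariance at most the identity. Hence $\|\mathbb X(\mathbf b-\boldsymbol\beta)\|^2/n=O_P(\theta B_n^2k)$. Since $p_\lambda(x)\le\lambda|x|$, (15) gives

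$$\lambda^2\le O_P(n^{-1})+O_P(\theta B_n^2)+\lambda\,O_P(\theta B_n)$$

uniformly over $\Lambda_n$. This proves part 1.

The normal columns are independent of $\mathbf e$, and there are at least $p/4$ of them. Their largest absolute inner product with $\mathbf e$ is $(1+o_P(1))\|\mathbf e\|\sqrt{2\log p}$. Given $\mathbb X$, $\|\mathbf e\|^2$ is chi-squared with at least $n/2$ degrees of freedom. By (14), with probability tending to 1, every $\lambda\in\Lambda_n$ is at least $\sqrt{\log p/n}$. Together with part 1, this proves part 2.

On the event used above, every non-normal column has squared norm at most $8n+2t^2(K+\nu\nu_*)$. We have $E[t^2K]/n=1/k$ and $t^2\nu\nu_*/n=\nu_*/k$, which is at most 1 if $p\le k^q$. The squared norms of the normal columns are uniformly $O_P(n+\log p)$, and $\log p\le q\log k=O(n)$. This proves part 3. □

*Proof of Theorem 4.* Use the design of Section 5.2, and let $K=2^d$. Then $k/4<K\le k/2$ and $\log(ep/k)\le3(r+1)$. So

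$$\vartheta:=n/\{Kd(r+1)\}\to0.$$

Call an affine map $\phi(x)=Ax+c$ from $\mathbb F_2^r$ to $\mathbb F_2^d$ *good* if $U_i\ne\phi(V_i)$ for all $i\le n$. Let $Z$ be the number of good maps. We show that $P(Z>0)\to1$ by adapting the second moment argument of [1]. Using affine maps in place of subspaces removes their restriction on the range of $k$ and $p/k$.

Each map is good with probability $(1-1/K)^n$. For two maps $\phi$ and $\psi$, let $\pi=P\{\phi(V)=\psi(V)\}$. Both are good with probability $(1-2/K+\pi/K)^n$. The ratio of this to $(1-1/K)^{2n}$ is at most $\exp(4n\pi/K)$, and it is at most 1 if $\pi\le1/K$.

If $\pi>0$, then $\pi=2^{-l}$, where $l\le r$ is the rank of the augmented $d\times(r+1)$ matrix of $\phi-\psi$. For a uniformly chosen pair this matrix is uniform. The space $\mathbb F_2^d$ has at most $4\cdot2^{l(d-l)}$ subspaces of dimension $l$. Hence the rank equals $l$ with probability at most $4\cdot2^{-D_l}$, where $D_l=(d-l)(r+1-l)$.

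For $0\le l\le\min(d-1,r)$, the $D_l$ are distinct positive integers and $d(r+1)\le(l+1)^2D_l$. Thus $4n2^{-l}/K\le9\vartheta D_l$. By Chebyshev's inequality and dominated convergence,

$$P(Z=0)\le\frac{\operatorname{Var}(Z)}{(EZ)^2}\le4\sum_{D\ge1}2^{-D}\big(e^{9\vartheta D}-1\big)\to0.$$

If $\phi$ is good, then $\sum_{u\in\mathbb F_2^d}(-1)^{u\cdot(U_i+AV_i+c)}=0$ for every $i$. Equivalently,

$$\eta_i=-\sum_{u\ne0}(-1)^{u\cdot c}\,\eta_i(-1)^{u\cdot U_i+(A'u)\cdot V_i}.$$

The right side is a combination of $K-1$ of the covariates (2). So $\mathbb X\boldsymbol\beta=\mathbb X\mathbf b$ for some $\mathbf b$ with fewer than $k/2$ nonzero components. Now (15) gives $k(a+1)\lambda^2/4\le W_n/n$, and hence $\sup\Lambda_n=O_P(n^{-1/2})$.

On the other hand, fix any number $m$ of the independent sign columns, and let $n'=\operatorname{tr}(I_n-P_1)\ge n/2$. Given $\mathbb X_1$, the quantity $\mathbb X_{\cdot j}'(I_n-P_1)\mathbb X_{\cdot l}$ for two of these columns has mean $n'1\{j=l\}$ and variance at most $2n'$. So, given $\mathbb X$, the variables $\mathbb X_{\cdot j}'\mathbf e/\sqrt{n'}$ are jointly normal with a covariance matrix that tends to $I_m$ in probability. Since $m$ is arbitrary, $\|\mathbb X'\mathbf e\|_\infty/\sqrt n\to\infty$ in probability. By (14), $P(\Lambda_n=\emptyset)\to1$. □

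*Proof of Theorem 5.* We have $E[X_jY]=\beta_j$ and $\|\boldsymbol\beta\|\le2B_n\sqrt k$. Let $n_0=\lfloor n/g\rfloor$. For $q<\infty$, write

$$X_jY=X_j1\{|X_j|\le T\}\mathbf X'\boldsymbol\beta+X_j1\{|X_j|>T\}\mathbf X'\boldsymbol\beta+X_j\varepsilon.$$

Bound the first and third terms through their variances and the second by the Cauchy–Schwarz inequality. The mean absolute error of a group average is then at most

$$T\|\boldsymbol\beta\|/\sqrt{n_0}+2\|\boldsymbol\beta\|(M^qT^{2-q})^{1/2}+\sigma/\sqrt{n_0}.$$

With $T=Ak^{1/(q-2)}$ and $A\to\infty$ slowly, this is $o(B_n)$. For $q=\infty$, take $T=M$, so that the second term is absent.

Each group average therefore errs by more than $B_n/8$ with probability at most some $\delta_n\to0$, uniformly in $j$. It follows that

$$P\big(\max_j|\widehat m_j-\beta_j|>B_n/8\big)\le p(4\delta_n)^{g/2}\to0.$$

Outside this event, the screening threshold lies between $7B_n/32$ and $17B_n/32$, so exactly the first $k$ covariates are retained. Theorem 1, applied to these $k$ covariates alone, shows that the smallest eigenvalue of $\mathbb X_1'\mathbb X_1$ is at least $n/6$ with probability tending to 1. Thus $P(\widetilde{\boldsymbol\beta}=\widehat{\boldsymbol\beta}^o)\to1$.

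The proof of (10) used (C3) only through this eigenvalue bound. So, under (C1) and (C2), we have $\mu>a\lambda_n$ and $z<\lambda_n/2$ with probability tending to 1. For all sufficiently small $\mathbf h\ne\mathbf 0$ we then have

$$Q_n(\widehat{\boldsymbol\beta}^o+\mathbf h)-Q_n(\widehat{\boldsymbol\beta}^o)\ge\|\mathbb X\mathbf h\|^2+n(\lambda_n-2z)\sum_{j>k}|h_j|>0.\qquad\square$$
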